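# Integral Functionals and Duality on Spaces of Divergences

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Let $T$ be a nonempty bounded open subset of $\mathbb R^m$ with Lebesgue measure, and let $X$ be a separable reflexive real Banach space with dual $Y$. A *normal integrand* is a jointly measurable function $f:T\times X\to(-\infty,+\infty]$ such that each $f_t=f(t,\cdot)$ is lower semicontinuous and not identically $+\infty$. It defines the functional

$$I_f(x)=\int_T f(t,x(t))\,dt, \tag{1}$$

whose value is $+\infty$ whenever the positive part of the function under the integral sign is not summable. Let $g_t$ be the conjugate of $f_t$. By a theorem of Rockafellar [21, Theorem 2], the formula

$$I_g(y)=\sup\Big\{\int_T\langle x(t),y(t)\rangle\,dt-I_f(x)\ \Big|\ x\in L\Big\}\quad\text{for every }y\in L^1_Y \tag{2}$$

holds with $L=L^\infty_X$, provided that $I_f$ is not identically $+\infty$ there. The property of $L$ which his proof uses is *decomposability*: an element of $L$ may be replaced on any measurable set by any bounded measurable function.

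Among the motivations given in [21] are functionals of the derivative of a curve, and of the partial derivatives of a function on a region. For curves the theorem applies directly, since the derivatives of the Lipschitz curves make up all of $L^\infty_X$. We ask what happens when $m\ge2$, as will be assumed from now on.

Gradients then obey linear constraints, so (2) cannot be expected for them. There is no such obstacle for the space $L_{\rm div}$ of all divergences $\partial_1w_1+\dots+\partial_mw_m$ of Lipschitz functions $w_j:T\to X$. Nor is there for the smaller space $L_\Delta$ of bounded measurable functions which vanish outside a compact subset of $T$ and whose Newtonian potential is of class $C^{1,1}$. We consider any linear space $L$ such that

$$L_\Delta\subset L\subset L_{\rm div}. \tag{3}$$

One example is the space of Laplacians of $C^{1,1}$ functions.

Preiss [20] and McMullen [17] showed that $L_{\rm div}\ne L^\infty_X$ already for $X=\mathbb R$. In fact these spaces are very far from decomposable: every nonzero element leaves $L_{\rm div}$ when it is multiplied by a suitable indicator function (Proposition 2). Nevertheless we shall prove the following (Theorem 2).

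*Formula (2) holds for every normal integrand with $I_f\not\equiv+\infty$ on $L$ if and only if $X$ is a UMD space. If $X$ is not UMD, the formula fails even for a convex integrand.*

Here UMD means that $X$-valued martingale difference sequences are unconditional in $L^2_X$; see [11]. Finite-dimensional spaces, Hilbert spaces and the reflexive $L^p$ spaces have this property. The reflexive space $(\sum_n\ell^1_n)_{\ell^2}$ does not.

The main step is a correction theorem (Theorem 1). If $X$ is UMD, every measurable function $T\to X$ becomes the Laplacian of a $C^{1,1}$ function after being *set equal to zero* on a set of arbitrarily small measure. To our knowledge this is new even when $X=\mathbb R$ and the function is an indicator.

Decomposability has been weakened in several ways. The compliant spaces of Bùi and Combettes [5] still contain all simple functions. On spaces of continuous functions, the results of Rockafellar [22] and Perkkiö [19] require conditions on the integrand. Closest to our setting are the "almost decomposable" spaces of Ruf [23], in which a replacement need only be possible outside a small set. Theorem 1 shows that the spaces (3) are of this kind when $X$ is UMD.

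The Lusin-type theorems of Alberti [1] and of De Masi and Marchese [9] prescribe a derivative outside a small set. They do not prescribe it on that set, where $f$ may then be infinite. The closest predecessor of Theorem 1 is due to Kislyakov [12] and goes back to work of Nguyen Xuan Uy [25]. Kislyakov makes the singular integrals of a bounded scalar function bounded by multiplying it by some $\theta$ with $0\le\theta\le1$, equal to $1$ outside a small set. This would suffice for (2) when $X=\mathbb R$ and $f$ is convex. We show that for second derivatives of the potential $\theta$ can be an indicator, with a logarithmic bound like his. For the Hilbert transform this is impossible (see §5), so weak-type estimates alone cannot prove it. For Fourier partial sums, Kislyakov and Perstneva [13] have corrected indicators to indicators, without requiring the new set to lie inside the old one.

## §2. Potentials and Weak-Type Duality.

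Let $Z$ be a Banach space. For a bounded measurable $x:\mathbb R^m\to Z$ with bounded support, let $Nx$ be its Newtonian potential, so that $\Delta Nx=x$. Put $Rx=D^2Nx$. The operator $R$ commutes with dilations and convolutions. Also $\operatorname{tr}Rx=x$, and $R\Delta U=D^2U$ for compactly supported $U\in C^{1,1}$. For a symmetric matrix $A$ with entries in $Z$ we write $A[\xi]=\sum A_{ij}\xi_i\xi_j$ and $\|A\|=\sup_{|\xi|=1}\|A[\xi]\|$.

A space is UMD if and only if its dual is. In that case $R$ is bounded on $L^2_Z$, and its transpose satisfies

$$|\{t\mid \|R^*\nu(t)\|>s\}|\le\kappa\|\nu\|_1/s,\qquad s>0, \tag{4}$$

where $\kappa$ depends only on $m$ and $Z$. See [16] or [11] for the first assertion and [2] for the passage to (4).

We also need some classical estimates, which extend to any $Z$ by applying linear functionals. Put $|e|_r=\|e\|_\infty+r^{1/2}[e]_{1/2}$, where $[e]_{1/2}$ is the Hölder seminorm of exponent $1/2$. Let $Q$ be a cube with side $r$ and center $t_Q$. If $e$ vanishes outside $3Q$, then

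$$\|Re\|_\infty\le C|e|_r . \tag{5}$$

If moreover $\int e=0$, then

$$\|Re(t)\|\le C|e|_r\,(1+|t-t_Q|/r)^{-m-1}. \tag{6}$$

Let $Q_0=[0,1]^m$, and let $\|\cdot\|_\sharp$ be the norm of $C^{1,1/2}(Q_0)$. For $x$ vanishing outside $3Q_0$, and for $U\in C^{1,1}(Q_0)$ vanishing together with its gradient at the center of $Q_0$, one has

$$\|Nx\|_\sharp\le C\|x\|_\infty,\qquad \|U\|_\sharp\le C\|D^2U\|_{L^{2m}(Q_0)}. \tag{7}$$

The first lemma is the familiar dualization of a weak-type inequality [8, 12, 25], stated so as to allow side conditions on the multiplier.

**Lemma 1.** *Let $Z$ be UMD, let $G\subset\mathbb R^m$ be bounded and measurable, and let $\delta>0$. Let $\mathcal C\subset L^\infty(G)$ be a convex, weak-star compact set of functions with values in $[0,1]$. Suppose that for every measurable $B\subset G$ with $|B|\le\delta$, some member of $\mathcal C$ vanishes on $B$. Then for every bounded measurable $e:G\to Z$ there is a $\theta\in\mathcal C$ such that*

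$$\|R(\theta e)\|_\infty\le\kappa\big(1+\log^+(|G|/\delta)\big)\|e\|_\infty . \tag{8}$$

*In particular, one may take $\mathcal C=\{\theta\mid 0\le\theta\le1,\ \int_G(1-\theta)\le\delta\}$.*

*Proof.* Let $\nu$ be a simple function with bounded support and with values in the dual of the space of matrices, such that $\|\nu\|_1\le1$. By (4), some $\theta\in\mathcal C$ vanishes wherever $\|R^*\nu\|>\kappa/\delta$. For this $\theta$,

$$\int\langle R(\theta e),\nu\rangle=\int_G\theta\,\langle e,R^*\nu\rangle\le\|e\|_\infty\int_0^{\kappa/\delta}\min\{|G|,\kappa/s\}\,ds,$$

which is at most the right side of (8). The left side is bilinear in $(\theta,\nu)$ and weak-star continuous in $\theta$. By the minimax theorem, a single $\theta\in\mathcal C$ serves for all $\nu$. This is (8).

The second lemma will keep a large number of small local errors from accumulating.

**Lemma 2.** *Let $Z$ be UMD and $\eta>0$. Let $G$ be a finite union of dyadic cubes $Q$ with the same side $r$. For each of them let $e_Q:\mathbb R^m\to Z$ vanish outside $Q$ and satisfy $|e_Q|_r\le\eta$. Then there are numbers $\lambda_Q\in[0,1]$ such that*

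$$\sum(1-\lambda_Q)|Q|\le\eta,\qquad \Big\|R\sum\lambda_Qe_Q\Big\|_\infty\le C\eta\big(1+\log^+(|G|/\eta)\big), \tag{9}$$

*where $C$ depends only on $m$ and $Z$.*

*Proof.* Let $\bar e$ be equal on each $Q$ to the mean of $e_Q$ over $Q$. Apply the special case of Lemma 1 to $\bar e$ with $\delta=\eta$, and let $\lambda_Q$ be the mean over $Q$ of the resulting $\theta$. The first inequality then holds.

Let $\rho$ be a standard mollifier of radius $r$. The functions

$$b_Q=\lambda_Qe_Q-\rho*(1_Q\theta\bar e)$$

vanish outside $3Q$, have integral zero, and satisfy $|b_Q|_r\le C\eta$. Summing (6) over the grid gives $\sum\|Rb_Q(t)\|\le C\eta$. Since

$$R\sum\lambda_Qe_Q=\rho*R(\theta\bar e)+\sum Rb_Q,$$

the second inequality follows from (8).

## §3. Semiconcave Potentials.

In this section functions are real-valued, and differential inequalities are meant in the sense of distributions. The goal is to remove a density from an arbitrary small set while almost preserving an *upper* bound on the Hessian of its potential. The density must stay nonnegative, and the next proposition ensures this. It is an inequality of the type introduced by Lewy and Stampacchia [14], with a semiconcavity constraint in place of an obstacle.

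**Proposition 1.** *Let $a$ be a bounded measurable function on $\mathbb R^m$, let $\alpha\ge0$ be a constant with $a\le\alpha$, and let $P$ be a positive semidefinite matrix. Suppose that a bounded Lipschitz function $\zeta$ satisfies*

$$\zeta-\Delta\zeta\ge a,\qquad D^2\zeta\le P+\zeta I. \tag{10}$$

*Then there is a bounded function $z\le\zeta$ which satisfies (10) and also $z-\Delta z\le\alpha$.*

*Proof.* For $\tau>0$ and unit vectors $\xi$, put

$$J=(1+\tau-\tau\Delta)^{-1},\qquad J_\xi=(1+\tau-\tau\partial_\xi^2)^{-1}.$$

These operators are convolutions with symmetric positive measures of mass $\beta=1/(1+\tau)$, so they commute. The measure defining $J$ has a density. The mapping

$$\Psi z=\max\Big\{J(z+\tau a),\ \sup_\xi J_\xi(z-\tau P[\xi])\Big\}$$

is thus an order-preserving contraction on the bounded uniformly continuous functions. Let $z_\tau$ be its fixed point.

Mollifying (10), applying $J$ and $J_\xi$, and passing to the limit, we get $\Psi\zeta\le\zeta$. Hence $z_\tau\le\zeta$. Taking infima in $z_\tau\ge J(z_\tau+\tau a)$ gives $z_\tau\ge\inf a$.

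Let $s=\sup(z_\tau-Jz_\tau)$. Since $J_\xi z_\tau\le z_\tau+\beta\tau P[\xi]$ and $P[\xi]\ge0$, we have

$$J_\xi(z_\tau-\tau P[\xi])\le JJ_\xi z_\tau+\beta s-\beta\tau P[\xi]\le Jz_\tau+\beta s .$$

Also $J(z_\tau+\tau a)\le Jz_\tau+\beta\tau\alpha$. It follows that $s\le\beta\max\{s,\tau\alpha\}$, and therefore $s\le\tau\alpha$. We have shown that

$$Ja\le\frac{z_\tau-Jz_\tau}{\tau}\le\alpha,\qquad \frac{z_\tau-J_\xi z_\tau}{\tau}\ge-P[\xi]. \tag{11}$$

For a test function $\varphi$, the functions $(\varphi-J\varphi)/\tau=J(\varphi-\Delta\varphi)$ converge in $L^1$ to $\varphi-\Delta\varphi$ as $\tau\to0$. The analogous statement holds for $J_\xi$. By (11), any weak-star limit point $z$ of the $z_\tau$ has the required properties.

**Lemma 3.** *Let $M\ge1$ and $0<\sigma\le1$. Let $A_0$ be a real symmetric matrix with $A_0\le MI$ and $\theta_0=\operatorname{tr}A_0\in[0,1]$. There exist $\delta>0$ and a measurable set $F\subset Q_0$, with $\big||F|-\theta_0\big|\le\sigma$, having the following property. For every measurable $B\subset Q_0$ with $|B|\le\delta$, there is an $h\in C^{1,1}(Q_0)$ such that $\vartheta=\theta_0+\Delta h$ vanishes on $B$ and*

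$$0\le\vartheta\le1_F,\qquad\int_{Q_0}(1_F-\vartheta)\le\sigma,\qquad A_0+D^2h\le(M+\sigma)I,\qquad\|h\|_\sharp\le\sigma. \tag{12}$$

*Proof.* Let $\gamma\in(0,1)$, to be chosen at the end, and put $P=MI-A_0$. Let $\xi_0$ be a unit eigenvector for the least eigenvalue of $A_0$. That eigenvalue is at most $\theta_0$, so $P\ge(1-\theta_0)\,\xi_0\otimes\xi_0$.

Let $\omega$ be a $1$-periodic $C^{1,1}$ function with $\omega''=1_{[0,\theta_0)}-\theta_0$ on $[0,1)$ and $|\omega|,|\omega'|\le1$. Put $z_0(t)=\gamma^2\omega(\xi_0\cdot t/\gamma)$. Then

$$|z_0|,\ |\nabla z_0|\le\gamma,\qquad D^2z_0\le P,\qquad\theta_0+\Delta z_0=1_\Sigma,$$

where $\Sigma$ is a union of parallel slabs. Take $F=\Sigma\cap Q_0$.

Next we find a convex function $v$ on $\mathbb R^m$ with

$$v(0)=0,\qquad|\nabla v|\le C|B|^{1/m},\qquad\Delta v\ge1_B .$$

If $|B|=0$, take $v=0$. Otherwise Brenier's theorem [4] gives a convex $v$ whose gradient carries Lebesgue measure on $B$ to Lebesgue measure on the centered ball of equal volume. All subgradients of $v$ may be taken in the closure of this ball. The pointwise Hessian of $v$ has determinant $1$ almost everywhere on $B$ [15, Theorem 4.4], so its trace is at least $m$ there. The distributional Laplacian of a convex function dominates this trace.

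Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ near $Q_0$ and supported in $3Q_0$. The difference $D^2(\psi v)-\psi D^2v$ is bounded by $C|B|^{1/m}$. We can therefore choose $\delta$, depending only on $\gamma$ and $m$, so that $|B|\le\delta$ implies

$$|\psi v|\le\gamma,\qquad D^2(\psi v)\ge-\gamma I,\qquad\Delta(\psi v)\ge1_B-\gamma .$$

The function $\zeta=z_0-\psi v+3\gamma$ lies between $\gamma$ and $5\gamma$, and it satisfies (10) with $a=\theta_0-1_{\Sigma\setminus B}$. Proposition 1, with $\alpha=\theta_0$, gives a bounded $z\le5\gamma$ such that

$$0\le\theta_0+\Delta z-z\le1_{\Sigma\setminus B},\qquad D^2z\le P+5\gamma I. \tag{13}$$

Since $(1-\Delta)(z-z_0)\ge-\gamma$, we also have $z\ge z_0-\gamma\ge-2\gamma$.

By (13), $D^2z$ is bounded above and has bounded trace. It is therefore bounded in terms of $m$ and $M$ alone. By interpolation, the norm of $z$ in $C^{1,1/2}(\mathbb R^m)$ is at most $C\gamma^{1/4}$.

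Put $h=z-N(\psi z)$. On $Q_0$ we have $\Delta h=\Delta z-z$, so $0\le\vartheta\le1_{F\setminus B}$. By (5) and (7),

$$\|h\|_\sharp\le C\gamma^{1/4},\qquad A_0+D^2h\le(M+C\gamma^{1/4})I .$$

The divergence theorem bounds both $|F|-\theta_0=\int_{Q_0}\Delta z_0$ and $\int_{Q_0}(1_F-\vartheta)=\int_{Q_0}\Delta(z_0-h)$ in absolute value by $C\gamma^{1/4}$. None of the constants depends on $B$ or $\gamma$. A sufficiently small $\gamma$ completes the proof.

A related construction, of Lipschitz fields whose divergence obeys a lower bound on a given small set, appears in [26, §4]. For our purpose it is essential to prescribe the exact value on $B$, and to do so with an arbitrarily small increase of $M$.

## §4. Correction by an Indicator.

**Theorem 1.** *Let $m\ge2$, and let $X$ be a UMD space. Let $S\subset\mathbb R^m$ have finite measure, let $u:S\to X$ be measurable with $\|u(t)\|\le1$, and let $0<\varepsilon<|S|$. Then there is a measurable set $E$, contained in a compact subset of $S$, such that*

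$$|S\setminus E|\le\varepsilon,\qquad\|D^2N(1_Eu)\|_\infty\le C\big(1+\log(|S|/\varepsilon)\big), \tag{14}$$

*where $C$ depends only on $m$ and $X$.*

We first discard a set of measure at most $\varepsilon/2$. By Lusin's theorem and Dugundji's extension theorem, we may then suppose that $S$ is compact and that $u$ is continuous on $\mathbb R^m$ with $\|u\|\le1$.

Let $Z=\mathbb R\times X$ with the maximum norm, and put $\hat u=(1,u)$. A symmetric matrix with entries in $Z$ is a pair $\mathbf A=(A,A')$. Define

$$\Phi(t,\mathbf A)=\max\{\lambda_{\max}(A),\ \|A'-A\,u(t)\|\}, \tag{15}$$

where $A\,u(t)$ has the entries $A_{ij}u(t)$. This function is convex and $2$-Lipschitz in $\mathbf A$. Let $\mathcal K(M)$ be the set of measurable $\theta$ such that $0\le\theta\le1_S$ and

$$\Phi\big(t,R(\theta\hat u)(t)\big)\le M\quad\text{for almost every }t\in\mathbb R^m .$$

For such $\theta$ we have $R\theta\le MI$ and $\operatorname{tr}R\theta\ge0$. Hence

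$$\|R\theta\|_\infty\le(m-1)M,\qquad\|R(\theta u)\|_\infty\le mM. \tag{16}$$

The quantity $q(\theta)=\int\theta(1-\theta)$ measures how far $\theta$ is from an indicator. We reduce it by inserting fine layers, as in convex integration [18].

**Lemma 4.** *Let $M\ge1$, $\theta\in\mathcal K(M)$ and $\varepsilon'>0$. Then there is a $\theta'\in\mathcal K(M+\varepsilon')$ such that*

$$q(\theta')\le\varepsilon',\qquad\|\theta'-\theta\|_1\le2q(\theta)+\varepsilon'.$$

*Proof.* Fix $\eta\in(0,1)$. Call a dyadic cube $Q$ of side $r$ *good* if there are functions $\theta_Q$, $U_Q$, $e_Q$ of the following kind. The function $\theta_Q$ satisfies $0\le\theta_Q\le1_S$ and equals $\theta$ outside $Q$. The $Z$-valued functions $U_Q\in C^{1,1}$ and $e_Q$ have compact support in the interior of $Q$. Finally,

$$\Delta U_Q=(\theta_Q-\theta)\hat u+e_Q,\qquad|e_Q|_r\le\eta, \tag{17}$$

$$\Phi\big(t,R(\theta\hat u)+D^2U_Q\big)\le M+\eta\quad\text{almost everywhere on }Q, \tag{18}$$

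$$\int_Q\theta_Q(1-\theta_Q)\le\eta|Q|,\qquad\int_Q|\theta_Q-\theta|\le2\int_Q\theta(1-\theta)+\eta|Q|. \tag{19}$$

We claim that for almost every $t_0\in S$, all sufficiently small dyadic cubes containing $t_0$ are good. Let $t_0$ be a density point of $S$ and a Lebesgue point of $R(\theta\hat u)$, with value $\mathbf A_0=(A_0,A_0')$. Put $\theta_0=\theta(t_0)$ and $\hat u_0=\hat u(t_0)$. Excluding a null set, we may assume that

$$\operatorname{tr}\mathbf A_0=\theta_0\hat u_0,\qquad\Phi(t_0,\mathbf A_0)\le M .$$

Then $t_0$ is also a Lebesgue point of $\theta$.

Fix a smooth $\chi$ with compact support in the interior of $Q_0$, such that $0\le\chi\le1$ and $\int_{Q_0}(1-\chi)\le\eta/4$. For a small $\sigma$, take $F$ and $\delta$ from Lemma 3.

Let $Q\ni t_0$ have side $r$. Map $Q$ onto $Q_0$ by a translation and a dilation, divide all potentials by $r^2$, and keep the same notation. Conditions (17)–(19) are invariant under this change. Below, $o(1)$ refers to $r\to0$ with $\sigma$ fixed, and the constants in $O(\sigma)$ depend only on $\chi$ and $m$.

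The functions $R(\theta\hat u)-\mathbf A_0$ are bounded by (16) and tend to zero in $L^1(Q_0)$, hence also in $L^{2m}(Q_0)$. Subtracting a quadratic polynomial from $N(\theta\hat u)$ and using (7), we obtain a function $W$ with

$$D^2W=R(\theta\hat u)-\mathbf A_0,\qquad\|W\|_\sharp=o(1).$$

Let $\mathcal C$ consist of all functions $\vartheta=\theta_0+\Delta h$ on $Q_0$ which vanish outside $S$ and for which (12) holds. This set is convex. It is weak-star compact, because (12) bounds $h$ in $C^{1,1}(Q_0)$ and is preserved under weak-star limits.

For small $r$ we have $|Q_0\setminus S|\le\delta/2$. By Lemma 3, $\mathcal C$ then satisfies the hypothesis of Lemma 1 with $\delta/2$. Apply that lemma to $e=\hat u-\hat u_0$, whose supremum norm on $Q_0$ is $o(1)$. With (7), it gives a $\vartheta=\theta_0+\Delta h\in\mathcal C$ such that $V=N(1_{Q_0}\vartheta(\hat u-\hat u_0))$ satisfies

$$\|D^2V\|_\infty+\|V\|_\sharp=o(1).$$

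The function $U=h\hat u_0+V-W$ satisfies $\Delta U=(\vartheta-\theta)\hat u$ on $Q_0$, and $\|U\|_\sharp\le\sigma+o(1)$. Define

$$\theta_Q=\theta+\chi(\vartheta-\theta),\qquad U_Q=\chi U,\qquad e_Q=2\nabla\chi\cdot\nabla U+U\Delta\chi .$$

The equation in (17) holds, and $|e_Q|_1\le O(\sigma)+o(1)$. Moreover, in $L^\infty(Q_0)$,

$$R(\theta\hat u)+D^2U_Q=(1-\chi)R(\theta\hat u)+\chi\big(\mathbf A_0+D^2h\,\hat u_0\big)+O(\sigma)+o(1).$$

By (12) and (15),

$$\Phi\big(t_0,\mathbf A_0+D^2h\,\hat u_0\big)=\max\{\lambda_{\max}(A_0+D^2h),\ \|A_0'-A_0u(t_0)\|\}\le M+\sigma .$$

Replacing $t_0$ by $t$ in the first argument costs $o(1)$, since $u$ is continuous and $\|A_0+D^2h\|\le(m-1)(M+1)$. By convexity, the left side of (18) is at most $M+O(\sigma)+o(1)$.

Lastly, we have

$$\int_{Q_0}|\theta_Q-1_F|\le\frac\eta4+\sigma,\qquad\int_{Q_0}|1_F-\theta_0|\le2\theta_0(1-\theta_0)+\sigma,\qquad\int_{Q_0}|\theta-\theta_0|=o(1).$$

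Choosing first $\sigma$ and then $r$ small enough, we obtain (17)–(19). This proves the claim.

By the claim, there is an $r\le1$ for which the good cubes of side $r$ meeting $S$ cover all of $S$ except a set of measure at most $\eta$. Their union $G$ lies in a bounded set independent of $\eta$. Take $\lambda_Q$ from Lemma 2, and put

$$\theta'=\theta+\sum\lambda_Q(\theta_Q-\theta).$$

Then $0\le\theta'\le1_S$, and (17) gives

$$R(\theta'\hat u)=R(\theta\hat u)+\sum\lambda_QD^2U_Q-R\sum\lambda_Qe_Q .$$

The $U_Q$ have disjoint supports. Thus (9), (18) and convexity yield

$$\Phi\big(t,R(\theta'\hat u)\big)\le M+\eta+C\eta\big(1+\log^+(|G|/\eta)\big)\quad\text{almost everywhere.}$$

On $Q$ we have $|\theta'-\theta_Q|\le1-\lambda_Q$. Hence, by (9) and (19),

$$q(\theta')\le(2+|G|)\eta,\qquad\|\theta'-\theta\|_1\le2q(\theta)+\eta|G| .$$

It remains to take $\eta$ small.

*Proof of Theorem 1.* Let $\delta=\varepsilon/12$. The special case of Lemma 1, applied to $\hat u$ on $S$, gives a $\theta^0\in\mathcal K(M)$ with $\int_S(1-\theta^0)\le\delta$, where

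$$M=1+2\kappa\big(1+\log^+(|S|/\delta)\big).$$

In particular $q(\theta^0)\le\delta$. Apply Lemma 4 repeatedly, with $\varepsilon'=2^{-k}\min\{\delta,1\}$ at step $k=1,2,\dots$. We obtain functions $\theta^k\in\mathcal K(M+1)$ such that

$$q(\theta^k)\to0,\qquad\sum_k\|\theta^k-\theta^{k-1}\|_1\le5\delta .$$

They converge in $L^1$, and hence in $L^2$, to the indicator of a set $E\subset S$ with $|S\setminus E|\le6\delta=\varepsilon/2$. Since $R$ is bounded on $L^2_Z$, a subsequence of $R(\theta^k\hat u)$ converges almost everywhere to $R(1_E\hat u)$. Therefore $1_E\in\mathcal K(M+1)$, and (16) gives (14).

**Corollary.** *Every set of finite positive measure in $\mathbb R^m$, $m\ge2$, has bounded subsets $E$, of measure arbitrarily close to its own, whose Newtonian potential is of class $C^{1,1}$. In the plane, the Cauchy transform of $1_E$ is then Lipschitz.*

Uy's theorem [25] gives the planar conclusion with a nonzero bounded function in place of $1_E$.

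**Remark.** The order $\log(1/\varepsilon)$ in (14) cannot be improved. Let $z$ be $t_1t_2\log|t|$ multiplied by a smooth cutoff equal to $1$ near the origin. Then $u=\Delta z$ is bounded, while $\partial_1\partial_2z=\log|t|+O(1)$ near the origin. Let $S$ be a ball containing the support of $z$. If $|S\setminus E|\le\varepsilon$ and $\|R(1_Eu)\|_\infty\le M$, the $L^2$ bound for $R$ gives $\int(|\partial_1\partial_2z|-M)_+^2\le C\varepsilon$. This forces $M\ge m^{-1}\log(1/\varepsilon)-C$.

## §5. The Conjugate Formula, With an Application to Optimal Control.

For bounded measurable $y:T\to Y$, put

$$\|y\|_*=\sup\Big\{\Big|\int_T\langle\operatorname{div}w,y\rangle\Big|\ \ \Big|\ \ \text{each }w_j:T\to X\text{ is }1\text{-Lipschitz}\Big\}.$$

By a *difference sequence* we mean a finite martingale difference sequence $(d_k)$ on a finite probability space, with $\mathbb Ed_1=0$, together with signs $\epsilon_k=\pm1$.

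The next lemma realizes such sequences by rapid oscillations. This method is due to Bourgain [3]. Geiss, Montgomery-Smith and Saksman [10] used it to show that $L^p$ bounds for second-order Riesz transforms imply the UMD property.

**Lemma 5.** *Let $(d_k,\epsilon_k)$ be a difference sequence in $Y$, let $Q\subset T$ be a closed cube, and let $\eta>0$. There is a step function $y$, vanishing outside $Q$ and distributed on $Q$ (with normalized measure) like $\sum\epsilon_kd_k$, such that*

$$\|y\|_*\le\Big(2\,\mathbb E\Big\|\sum d_k\Big\|+\eta\Big)|Q|. \tag{20}$$

*Proof.* Put $i(k)=1$ if $\epsilon_k=1$, and $i(k)=2$ otherwise. We partition $Q$ successively into boxes labelled by the atoms of the filtration. At step $k$, cut each box into $n_k$ equal slabs perpendicular to the $i(k)$-th axis. Cut each slab again in the same direction, in proportion to the conditional probabilities of the atoms into which its label splits.

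This realizes the $d_k$ as step functions on $Q$ with the correct joint distribution. On each box of step $k-1$, the function $d_k$ depends only on $t_{i(k)}$ and has mean zero on every slab.

Let $j\ne i(k)$, and let $w_j$ be $1$-Lipschitz. On each box, integrate first in $t_j$ and then use the zero means. This gives

$$\Big|\int_Q\langle\partial_jw_j,d_k\rangle\Big|\le C_k/n_k,$$

with $C_k$ independent of $n_k$ and $w_j$. The terms with $j=i(k)$ in $\langle\operatorname{div}w,\epsilon_kd_k\rangle$ and in $\langle\partial_1w_1-\partial_2w_2,d_k\rangle$ coincide. So if the $n_k$ are chosen successively large enough, $y=\sum\epsilon_kd_k$ satisfies

$$\Big|\int_Q\langle\operatorname{div}w,y\rangle-\int_Q\Big\langle\partial_1w_1-\partial_2w_2,\sum d_k\Big\rangle\Big|\le\eta|Q|$$

for all admissible $w$. This implies (20).

**Proposition 2.** *If $1_Ax\in L_{\rm div}$ for every measurable $A\subset T$, then $x=0$ almost everywhere.*

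*Proof.* Applying linear functionals, we may assume that $X=\mathbb R$. For each $A$, the numbers $\int_Axy$ with $\|y\|_*\le1$ are bounded. By Nikodym's boundedness theorem there is a $C$ such that $\int|xy|\le C\|y\|_*$ for all bounded $y$.

Suppose that $x$ has a Lebesgue point $t_0$ with $x(t_0)\ne0$. Applying Lemma 5 on cubes shrinking to $t_0$, we get

$$|x(t_0)|\ \mathbb E\Big|\sum\epsilon_kd_k\Big|\le2C\,\mathbb E\Big|\sum d_k\Big|$$

for every real difference sequence. This is impossible, because the Haar system is not unconditional in $L^1$.

We come to the main result.

**Theorem 2.** *Let $m\ge2$, let $X$ be a separable reflexive Banach space, and let $L$ be a linear space satisfying (3). The following are equivalent.*

(a) *Formula (2) holds for every normal integrand $f$ such that $I_f(x)<+\infty$ for some $x\in L$.*

(b) *Formula (2) holds for every convex normal integrand $f$ such that $I_f(x)<+\infty$ for some $x\in L$.*

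(c) *For every measurable $u:T\to X$ and every $\varepsilon>0$, there is a measurable $E\subset T$ with $|T\setminus E|\le\varepsilon$ and $1_Eu\in L$.*

(d) *$X$ is a UMD space.*

*Proof.* Theorem 1, applied on a large set where $u$ is bounded, shows that (d) implies (c). Clearly (a) implies (b).

That (c) implies (a) is essentially contained in [23], and the argument is short. Let $x_0\in L$ and $x\in L^\infty_X$ be points where $I_f<+\infty$. Choose $E_k$ with $|T\setminus E_k|\le2^{-k}$ and

$$x_k=x_0+1_{E_k}(x-x_0)\in L. \tag{21}$$

For almost every $t$ we have $x_k(t)=x(t)$ for all large $k$. Also $f(t,x_k(t))\le\max\{f(t,x(t)),f(t,x_0(t))\}$. Fatou's lemma gives

$$\limsup I_f(x_k)\le I_f(x), \tag{22}$$

while $\int\langle x_k,y\rangle\to\int\langle x,y\rangle$ for $y\in L^1_Y$. The supremum in (2) is therefore the same over $L$ as over $L^\infty_X$, and [21, Theorem 2] applies.

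It remains to show that (b) fails if $X$ is not UMD. We use Burkholder's criterion [6; see also 7, 11]: a Banach space is UMD if and only if there is a constant $c$ such that

$$\Pr\Big(\Big\|\sum\epsilon_kd_k\Big\|\ge2\Big)\le c\,\mathbb E\Big\|\sum d_k\Big\|$$

for all difference sequences in it.

Let $Y_0$ be a closed subspace of finite codimension in $Y$. Then $Y_0$ is not UMD. Given $\eta>0$, it thus carries a difference sequence for which the above probability $p$ is positive and $\mathbb E\|\sum d_k\|\le\eta p$. Run independent copies of this sequence one after another. Stop at the end of the first copy after which the accumulated transformed sum has norm at least $1$. Each copy which is started causes a stop with conditional probability at least $p$, so copy number $j$ is started with probability at most $(1-p)^{j-1}$. With sufficiently many copies, we obtain a difference sequence in $Y_0$ such that

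$$\mathbb E\Big\|\sum d_k\Big\|\le\eta,\qquad\Pr\Big(\Big\|\sum\epsilon_kd_k\Big\|\ge1\Big)\ge1-\eta .$$

Fix a closed cube $Q\subset T$. By Lemma 5 and scaling, for every $n$ there is a $Y_0$-valued step function $y_n$, vanishing outside $Q$, such that

$$\|y_n\|_*\le1,\qquad|\{t\in Q\mid\|y_n(t)\|<4^n\}|\le2^{-n}|Q|. \tag{23}$$

We choose these functions inductively, together with step functions $u_n:T\to X$ vanishing outside $Q$. At step $n$, take for $Y_0$ the annihilator of the finitely many values of $u_1,\dots,u_{n-1}$, and choose $y_n$. Then choose $u_n$ with $\|u_n(t)\|\le1$ and $\langle u_n(t),y_n(t)\rangle=\|y_n(t)\|$. The function $u=\sum_{n\ge1}3^{-n}u_n$ satisfies

$$\langle u(t),y_n(t)\rangle\ge\Big(3^{-n}-\sum_{k>n}3^{-k}\Big)\|y_n(t)\|=\tfrac12\,3^{-n}\|y_n(t)\| .$$

In particular, $u$ is not zero almost everywhere.

Suppose that $0\le\theta\le1$ and $\theta u\in L_{\rm div}$. By (23), the numbers $\int\langle\theta u,y_n\rangle$ are bounded. On the other hand,

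$$\int\langle\theta u,y_n\rangle\ge\tfrac12\Big(\frac43\Big)^n\Big(\int_Q\theta-2^{-n}|Q|\Big).$$

Hence $\theta=0$ almost everywhere on $Q$, so $\theta u=0$.

Now define

$$f(t,x)=\begin{cases}\|x-u(t)\|&\text{if $x$ lies on the segment from $0$ to $u(t)$,}\\+\infty&\text{otherwise.}\end{cases}$$

This is a convex normal integrand, and $x=0$ is the only element of $L$ where $I_f$ is finite. For $y=0$ the right side of (2) is $-\int\|u\|<0$, while the left side is $0$. Thus (b) fails, and the proof is complete.

**Corollary 1.** *Let $X$ be UMD, let $L$ satisfy (3), and let $f$ be a convex normal integrand. Suppose that $I_f\not\equiv+\infty$ on $L$ and $I_g\not\equiv+\infty$ on $L^1_Y$. Then these two functionals are conjugate to each other. A function $y\in L^1_Y$ is a subgradient at $x\in L$ of the restriction of $I_f$ to $L$ if and only if $y(t)\in\partial f_t(x(t))$ almost everywhere.*

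*Proof.* One half of the conjugacy is (2). The other holds on all of $L^\infty_X$ by [21, Theorem 2]. By (2), $y$ is a subgradient exactly when $I_f(x)+I_g(y)=\int\langle x,y\rangle$. This means that Fenchel's inequality is an equality almost everywhere.

The next corollary excludes a Lavrentiev gap in the control of Poisson's equation. No convexity or growth condition is placed on $f$. For instance, the control may be confined to two measurably varying values.

**Corollary 2.** *Let $T$ have a $C^\infty$ boundary, let $X=\mathbb R^n$ and $1<p<\infty$, and put $\mathcal W=W^{2,p}(T;X)\cap W^{1,p}_0(T;X)$. Let $\Lambda:\mathcal W\to\mathbb R$ be continuous, and let $f$ be a normal integrand. Suppose that $I_f(\Delta z_0)<+\infty$ for at least one $z_0\in\mathcal W\cap C^{1,1}(\overline T)$. Then*

$$\Lambda(z)+\int_Tf(t,\Delta z(t))\,dt$$

*has the same infimum over $\mathcal W\cap C^{1,1}(\overline T)$ as over $\mathcal W$.*

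*Proof.* Let $z\in\mathcal W$ satisfy $I_f(\Delta z)<+\infty$. Form $x_k$ as in (21) from $x_0=\Delta z_0$ and $x=\Delta z$, with $x_k-x_0\in L_\Delta$. Let $z_k\in\mathcal W$ solve $\Delta z_k=x_k$.

The potential $N(x_k-x_0)$ is of class $C^{1,1}$ and is smooth near $\partial T$. It differs from $z_k-z_0$ by a harmonic function with smooth boundary values, so $z_k\in C^{1,1}(\overline T)$. Since $x_k\to x$ in $L^p$, we have $z_k\to z$ in $\mathcal W$. The result now follows from (22).

**Remark.** The equivalence of (a) and (b) depends on the particular spaces considered. Let $L_H$ be the space of bounded real functions on $(0,1)$ whose Hilbert transform is bounded on $\mathbb R$. Lemma 1 holds for this transform with the same proof. It supplies multipliers $\theta_k$ with values in $[0,1]$, tending to $1$ almost everywhere, which can take the place of $1_{E_k}$ in (21). Inequality (22) persists when $f$ is convex, so (b) holds for $L_H$.

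However, by the formula of Stein and Weiss [24], the Hilbert transform of the indicator of a set of finite positive measure is never bounded. Hence (a) fails on $L_H$ for the integrand equal to $0$ at $x=0$, to $-1$ at $x=1$, and to $+\infty$ elsewhere.

## REFERENCES

1. G. Alberti, "A Lusin type theorem for gradients", J. Funct. Anal. 100 (1991), 110–118.

2. A. Benedek, A. P. Calderón and R. Panzone, "Convolution operators on Banach space valued functions", Proc. Nat. Acad. Sci. USA 48 (1962), 356–365.

3. J. Bourgain, "Some remarks on Banach spaces in which martingale difference sequences are unconditional", Ark. Mat. 21 (1983), 163–168.

4. Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions", Comm. Pure Appl. Math. 44 (1991), 375–417.

5. M. N. Bùi and P. L. Combettes, "Interchange rules for integral functions", arXiv:2305.04872.

6. D. L. Burkholder, "A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional", Ann. Probab. 9 (1981), 997–1011.

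7. D. L. Burkholder, "Martingales and Fourier analysis in Banach spaces", Lecture Notes in Math. 1206, Springer, 1986, 61–108.

8. A. M. Davie and B. Øksendal, "Analytic capacity and differentiability properties of finely harmonic functions", Acta Math. 149 (1982), 127–152.

9. L. De Masi and A. Marchese, "A refined Lusin type theorem for gradients", arXiv:2411.15012. See also "Lipschitz solvability of prescribed Jacobian and divergence for singular measures", arXiv:2603.28912.

10. S. Geiss, S. Montgomery-Smith and E. Saksman, "On singular integral and martingale transforms", Trans. Amer. Math. Soc. 362 (2010), 553–575.

11. T. Hytönen, J. van Neerven, M. Veraar and L. Weis, Analysis in Banach Spaces, Vol. I, Springer, 2016.

12. S. V. Kislyakov, "A sharp correction theorem", Studia Math. 113 (1995), 177–196.

13. S. V. Kislyakov and P. S. Perstneva, "Indicator functions with uniformly bounded Fourier sums and large gaps in the spectrum", arXiv:2006.02561.

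14. H. Lewy and G. Stampacchia, "On the smoothness of superharmonics which solve a minimum problem", J. Analyse Math. 23 (1970), 227–236.

15. R. J. McCann, "A convexity principle for interacting gases", Adv. Math. 128 (1997), 153–179.

16. T. R. McConnell, "On Fourier multiplier transformations of Banach-valued functions", Trans. Amer. Math. Soc. 285 (1984), 739–757.

17. C. T. McMullen, "Lipschitz maps and nets in Euclidean space", Geom. Funct. Anal. 8 (1998), 304–314.

18. S. Müller and V. Šverák, "Convex integration for Lipschitz mappings and counterexamples to regularity", Ann. of Math. 157 (2003), 715–742.

19. A.-P. Perkkiö, "Conjugates of integral functionals on continuous functions", arXiv:1701.03745.

20. D. Preiss, "Additional regularity for Lipschitz solutions of PDE", J. Reine Angew. Math. 485 (1997), 197–207.

21. R. T. Rockafellar, "Convex integral functionals and duality", Contributions to Nonlinear Functional Analysis, E. H. Zarantonello (editor), Academic Press, 1971, 215–236.

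22. R. T. Rockafellar, "Integrals which are convex functionals, II", Pacific J. Math. 39 (1971), 439–469.

23. T. Ruf, "Non-separably valued Orlicz spaces, part I", arXiv:2204.12282.

24. E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications", J. Math. Mech. 8 (1959), 263–284.

25. Nguyen Xuan Uy, "Removable sets of analytic functions satisfying a Lipschitz condition", Ark. Mat. 17 (1979), 19–27.

26. "Quasisymmetric parametrizations and ambient extensions for chord-arc hypersurfaces with small constant", preprint, arXiv:2612.41019.
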